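# How many multipliers are needed to separate rank-1 Chvátal-Gomory cuts from a knapsack set?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maggiorano, Gualandi, Avella and Mele separate rank-1 Chvátal-Gomory cuts from a binary knapsack set by trying every fraction $p/a_i$ as the multiplier of the knapsack constraint. We study how far this list can be shortened when the new list may depend on the knapsack, but not on the coordinates of the point to be separated.

Take $n$ independent uniform weights in $\{1,\dots,A\}$, with $\log A\ll n\ll A$ or $n\gg A$, and a capacity not too close to zero or to the total weight. With high probability, no constant fraction of the list can be saved, even if only points with violation above $0.49$ have to be cut off. In contrast, a vanishing fraction of the list suffices for every knapsack with largest weight $A$ and $n\ll\log A$.

For every violation threshold $t<1$ we also identify the worst-case fraction that is needed as $A\to\infty$. It is a covering density that depends only on $k=\lfloor 1/(1-t)\rfloor$, and it equals $1/k$ when $k+1$ or $2k+1$ is prime. Finally, an example with eight variables shows that both greedy heuristics tested by those authors can miss a violation arbitrarily close to 1.

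## 1 Introduction

The first Chvátal-Gomory (CG) closure often gives strong bounds for integer programs [8], but separating over it is NP-hard [7]. One response is to derive cuts from one knapsack constraint at a time. Several classical families of knapsack inequalities remain hard to separate [6], so pseudopolynomial algorithms are the natural target.

A CG cut for a binary knapsack set uses one multiplier for the constraint $\sum_j a_jx_j\le b$ and one for each bound $x_j\le1$. Park and Lee [13] proposed to enumerate the first multiplier and then optimize the others; see also [10]. Maggiorano, Gualandi, Avella and Mele [12] proved that it suffices to enumerate the fractions $p/a_i\in[0,1)$, where $i$ ranges over the fractional variables. For each of these candidates they find the remaining multipliers by dynamic programming or by one of two greedy heuristics. In all three methods, the number of candidates is a factor of the running time.

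The choice among the multiples of one row has also been studied for tableau cuts [1, 5], where the aim is to select a few strong ones. In fixed dimension the closure has a description of polynomial size [3], so almost all candidates are redundant when the weights are large. One may therefore hope that a much shorter list always works. We know of no earlier lower bound on its length.

**Our contribution.** Let $C$ be the set of all fractions $p/a_i\in[0,1)$. Let $\mu_t$ be the smallest number of real multipliers that together cut off every point violating some rank-1 CG inequality by more than $t$. Thus $\mu_0$ is the number of multipliers needed to describe the closure, and $\mu_t\le|C|$ by [12].

In Section 2 we show that $O(\log A)$ random items of weight at most $A$ are enough to isolate a typical candidate $u$ of another item. That is, there is a point that $u$ cuts off by more than $t$, while every multiplier that cuts it off is very close to one of the first few multiples of $u$.

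Section 3 contains the main results.

- For each $t<1/2$, a random knapsack with a non-extreme capacity has $\mu_t=(1-o(1))|C|$ with high probability, provided that $\log A\ll n\ll A$ or $n\gg A$ (Theorem 4). In these ranges the list of [12] is optimal on almost all instances, including the leading constant.
- The condition $n\gg\log A$ has the right order. Every knapsack with largest weight $A$ and $n=o(\log A)$ has $\mu_0=o(|C|)$ (Theorem 5).
- For every $t\in[0,1)$ we determine the limit of the worst-case ratio $\mu_t/|C|$ as the largest weight grows (Theorem 6). It is a step function of $t$, equal to $1$ on $[0,\frac12)$, to $\frac12$ on $[\frac12,\frac23)$, and to $\frac13$ on $[\frac23,\frac34)$.

Section 4 gives the example for the greedy heuristics. Our lower bounds allow the list to depend on the knapsack and on the set of fractional variables, as in [12]. They do not apply to rules that inspect the values of those variables.

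## 2 Isolating a Multiplier

Let $N=\{1,\dots,n\}$, let $a_j$ and $b$ be integers with $1\le a_j\le b$, and let $KP=\{x\in[0,1]^n: ax\le b\}$. Its integer hull is $KP_I$ and its first CG closure is $KP^1$. We write $a(I)=\sum_{j\in I}a_j$ and

$$C=\{p/a_i:\ i\in N,\ p\in\mathbb Z,\ 0\le p<a_i\}.$$

For real $y$, we denote the fractional part by $\{y\}$, the distance to $\mathbb Z$ by $\|y\|$, and $\max(\pm y,0)$ by $y^\pm$.

The rank-1 CG inequalities are

$$\sum_{j}\lfloor va_j+u_j\rfloor x_j\le\Big\lfloor vb+\sum_j u_j\Big\rfloor,\qquad v,u_1,\dots,u_n\ge0. \tag{1}$$

We call $v$ the *multiplier*. It is convenient to eliminate the $u_j$. An inequality $\alpha x\le\alpha_0$ with integer coefficients is a *$v$-cut* if

$$h(v):=\max_{x\in[0,1]^n}\big(\alpha x+v(b-ax)\big)=vb+\sum_j(\alpha_j-va_j)^+<\alpha_0+1. \tag{2}$$

Every inequality (1) is a $v$-cut. Conversely, every $v$-cut is dominated by (1) with $u_j=(\alpha_j-va_j)^+$. For $x\in KP$, let $z_v(x)$ be the largest violation $\alpha x-\alpha_0$ of a $v$-cut, and let $z^*(x)=\max_v z_v(x)$.

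If $v\ge1$, subtracting $ax\le b$ from a $v$-cut gives a $(v-1)$-cut that is at least as violated. Hence multipliers in $[0,1)$ suffice. Also, $0$-cuts and $1$-cuts are valid for $KP$. Since $h$ is linear between consecutive points of $C\cup\{1\}$, the maximum $z^*(x)$ is attained at a multiplier in $C$, as shown in [12, Theorem 2].

A coefficient $\alpha_j<\lfloor va_j\rfloor$ can be raised by one, and a coefficient $\alpha_j>\lceil va_j\rceil$ can be lowered by one together with $\alpha_0$. Both changes preserve (2) and do not decrease the violation. So we may round $va_j$ up on some set $I$ and down elsewhere. This gives $z_v(x)=\max_{I\subseteq N}z(v,I;x)$, where

$$z(v,I;x)=\{v(b-a(I))\}-v(b-ax)-\sum_{j\notin I}\{va_j\}x_j-\sum_{j\in I}\{-va_j\}(1-x_j). \tag{3}$$

For $t\in[0,1)$, we call $U\subseteq[0,1)$ *$t$-complete* if every $x\in KP$ with $z^*(x)>t$ has $z_v(x)>0$ for some $v\in U$. Then $\mu_t$ is the minimum size of a $t$-complete set. We do not require $U\subseteq C$.

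Suppose that $U$ is not $t$-complete, and let $x$ be a point at which it fails. This has two consequences.

First, $U$ still fails if $x$ is moved slightly towards $(\frac1{2n},\dots,\frac1{2n})\in KP_I$. It therefore fails at a point with all coordinates fractional. This is why our bounds also hold for lists that depend on the set of fractional variables.

Second, let $\alpha x\le\alpha_0$ be a cut violated at $x$ by more than $t$, and take $\alpha$ as the objective. Its maximum is below $\alpha_0+1$ on $KP$, above $\alpha_0+t$ after adding all cuts with multipliers in $U$, and at most $\alpha_0$ on $KP^1$. So $U$ closes at most a fraction $1-t$ of the gap that $C$ closes.

We now describe what we need from the weights, which are assumed to be at most $A$. Put $e(y)=\exp(2\pi iy)$ and $D(y)=\frac1A\sum_{w=1}^Ae(yw)$. For a positive integer $K$, a set $P$ of items is *$K$-uniform* if $|P|\ge K$ and

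$$\Big|\frac1{|P|}\sum_{j\in P}e(ya_j)-D(y)\Big|\le\frac1K\qquad\text{for all real }y.$$

A set $R$ of items is *filling* if its subset sums include $A$ consecutive integers. The second half of the next proof adapts the growth argument of Lueker [11].

**Lemma 1.** *For each $K$ there is $c_K$ with the following property. With probability tending to 1 as $A\to\infty$, a set of $\lceil c_K\log A\rceil$ items with independent uniform weights in $\{1,\dots,A\}$ contains a $K$-uniform set and a filling set that are disjoint.*

*Proof.* Let $P$ consist of the first $\lceil64K^2\log A\rceil$ items. Both averages in the definition of uniformity are 1-periodic and $2\pi A$-Lipschitz. It therefore suffices to obtain the bound $1/(2K)$ on a grid of $O(KA)$ points. Hoeffding's inequality, applied to the real and imaginary parts, bounds the failure probability at one grid point by $4\exp(-|P|/(32K^2))\le4A^{-2}$. A union bound shows that $P$ is $K$-uniform with probability $1-O(K/A)$.

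Next, group further items into pairs, and let $d_i$ be the difference of the two weights in pair $i$. By taking one item from each pair, we see that the subset sums of the items contain a translate of the subset sums of the $d_i$.

Put $V=\{0,\dots,\lfloor A/2\rfloor\}$ and

$$\Sigma_0=\{0\},\qquad \Sigma_{i}=\big(\Sigma_{i-1}\cup(\Sigma_{i-1}+d_i)\big)\cap V,\qquad\sigma_i=|\Sigma_i|.$$

The variable $d_i$ takes each integer value in $[-A/2,A/2]$ with probability at least $1/(2A)$. Given the past, the expected increase $\sigma_i-\sigma_{i-1}$ is thus at least $\sigma_{i-1}(|V|-\sigma_{i-1})/(2A)$.

Let $Y_i=|V|/\sigma_i-1$. Since $\sigma_i\le2\sigma_{i-1}$,

$$Y_{i-1}-Y_i\ge\frac{|V|(\sigma_i-\sigma_{i-1})}{2\sigma_{i-1}^2}.$$

The conditional expectation of the right side is at least $|V|Y_{i-1}/(4A)\ge Y_{i-1}/8$. Hence $\mathbb E Y_i\le A(7/8)^i$. If $\Sigma_i\ne V$ then $Y_i\ge1/A$, so after $\lceil24\log A\rceil$ pairs we have $\Sigma_i=V$ with probability at least $1-1/A$. Two such groups of pairs give a translate of $V+V$, which consists of at least $A$ consecutive integers. □

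We call a real number $u$ *$K$-generic* if $\|lu\|\ge2K/A$ for $l=1,\dots,2K$. Modulo 1, the other numbers lie in $O(K^2)$ arcs of length at most $4K/A$. So for each $d\le A$, only $O_K(1)$ of the fractions $p/d\in[0,1)$ fail to be generic.

The next lemma says that the items for which $\{ua_j\}$ is small nearly determine $u$, up to taking small multiples.

**Lemma 2.** *For each $\delta\in(0,\frac1{20}]$ there is $K_0$ such that the following holds for $K\ge K_0$. If $P$ is $K$-uniform and $u$ is $K$-generic, then there is a probability vector $\lambda$ on $S=\{j\in P:\delta\le\{ua_j\}\le3\delta\}$ such that:*

*(i) $\lambda_j\le\delta^2$ for all $j$;*

*(ii) $\sum_j\lambda_j\|a_j/A\|\ge1/7$;*

*(iii) if $\delta\le\gamma\le\frac1{20}$ and $\sum_j\lambda_j\|va_j\|\le\gamma$, then $v\equiv lu+\eta\pmod1$ for some $l\in\mathbb Z$ and $\eta\in\mathbb R$ with $3|l|\delta+|\eta|A\le12\sqrt\gamma$.*

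*Proof.* Let $\Lambda$ be the 1-periodic triangular function with base $[\delta,3\delta]$ and peak $\Lambda(2\delta)=1/\delta$. Its Fourier coefficients satisfy $\hat\Lambda(0)=1$ and $|\hat\Lambda(l)|=\big(\frac{\sin\pi l\delta}{\pi l\delta}\big)^2$. Define

$$\Psi(v)=\frac1{|P|}\sum_{j\in P}\Lambda(ua_j)e(-va_j)=\sum_{l\in\mathbb Z}\hat\Lambda(l)\,\frac1{|P|}\sum_{j\in P}e\big((lu-v)a_j\big).$$

Dropping the terms with $|l|>K$ and replacing each remaining inner average by $D(lu-v)$ changes this by $O_\delta(1/K)$.

Let $l(v)$ minimize $\|lu-v\|$ over $|l|\le K$. Since $u$ is generic, every other such $l$ has $\|lu-v\|\ge K/A$. The bound $|D(y)|\le1/(2A\|y\|)$ then gives, uniformly in $v$,

$$\Psi(v)=\hat\Lambda(l(v))\,D\big(l(v)u-v\big)+O_\delta(1/K).$$

In particular $\Psi(0)=1+O_\delta(1/K)$. Put $\lambda_j=\Lambda(ua_j)/(|P|\Psi(0))$. For large $K$, (i) holds because $|P|\ge K$. Since $|1-e(y)|\le2\pi\|y\|$, for large $K$ we also have

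$$\big|1-\hat\Lambda(l(v))\,D(l(v)u-v)\big|\le2\pi\sum_j\lambda_j\|va_j\|+\delta/2. \tag{4}$$

For $v=1/A$ we have $l(v)=0$ and $D(-1/A)=0$, so (4) gives (ii).

For (iii), put $l=l(v)$ and choose $\eta\equiv v-lu$ with $|\eta|\le1/2$. Both $|\hat\Lambda(l)|$ and $|D(\eta)|$ are at most 1, so by (4) both are at least $1-7\gamma>1/2$. This forces $|l|\delta<1/2$ and $|\eta|<1/A$.

In this range, the product formula for the sine gives $|\hat\Lambda(l)|\le1-(l\delta)^2$. The inequality $\cos y\le1-2y^2/\pi^2$ on $[-\pi,\pi]$ gives

$$|D(\eta)|=\frac1A\sum_{w=1}^A\cos\big(\pi\eta(2w-A-1)\big)\le1-\tfrac23\eta^2(A^2-1)\le1-\tfrac12(\eta A)^2 .$$

Thus $|l|\delta\le\sqrt{7\gamma}$ and $|\eta|A\le\sqrt{14\gamma}$, which proves (iii). □

We can now construct the hard points. The items of Lemma 2 locate the multiplier coarsely. We then choose the residual capacity so that (2) holds with the smallest possible margin, which locates it finely.

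For a reduced fraction $u=p/q$, let $\rho(u)$ be the least positive integer $\rho$ with $p\rho\equiv\pm1\pmod q$.

**Proposition 3.** *Let $t\in[0,1)$ and $k=\lfloor1/(1-t)\rfloor$. There is $K=K(t)$ with the following property. Let all weights be at most $A$, and let $P,R,M$ be disjoint sets of items such that $P$ is $K$-uniform, $R$ is filling, $M$ consists of $m\ge1$ items of the same weight $d$, and*

$$a(P\cup R\cup M)\le b\le a(N)-a(P\cup R\cup M). \tag{5}$$

*Let $u=p/q\in[0,1)$ be a $K$-generic reduced fraction with $q\mid d$. Then there is $\bar x\in KP$ with $z_u(\bar x)>t$ such that every $v\in[0,1)$ with $z_v(\bar x)>0$ satisfies the following.*

*(a) If $m=k=1$, then $\|v-u\|<\dfrac1{q\rho(u)}$.*

*(b) If $m\ge4$, then $\|v-lu\|<\dfrac{2k}{(m-3)qd}$ for some $l\in\{1,\dots,k\}$.*

*Proof.* Since $1/(k+1)<1-t$, we can choose $\kappa$ and $\varepsilon\in(0,\frac1{10})$ with

$$\frac1{k+1}+4\varepsilon<\kappa<1-t-\varepsilon.$$

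Put $\gamma=(\varepsilon/12)^2$ and $\delta=\kappa\gamma/84$. Let $K\ge1/\varepsilon$ be large enough for Lemma 2. Genericity implies $q>2K$, so $1/q<\varepsilon$.

*Step 1: the point.* Choose an integer $r$ with $pr\equiv-1\pmod q$ and $|r-md/2|\le q/2$. Then $0<r<md$.

Apply Lemma 2 to $u$ and to $-u$. This gives disjoint sets $S^+,S^-\subseteq P$ with probability vectors $\lambda^+,\lambda^-$. Let $S=S^+\cup S^-$. For $j\in S^\pm$ put $w_j=\pm a_j$ and $f_j=\{uw_j\}\in[\delta,3\delta]$. Using Lemma 2(ii), we have

$$W^\pm:=\sum_{j\in S^\pm}\lambda^\pm_ja_j\in[A/7,A],\qquad F^\pm:=\sum_{j\in S^\pm}\lambda^\pm_jf_j\in[\delta,3\delta].$$

Define

$$X^\pm=\frac{\kappa W^\mp\pm(r-md/2)F^\mp}{W^+F^-+W^-F^+},\qquad \xi_j=X^\pm\lambda_j^\pm\quad(j\in S^\pm).$$

Substitution gives

$$\sum_{j\in S}w_j\xi_j=r-\frac{md}2,\qquad\sum_{j\in S}f_j\xi_j=\kappa. \tag{6}$$

Since $|r-md/2|\le A/2$, we have $X^\pm\ge(\kappa/7-3\delta/2)/(6\delta)\ge1/\gamma$. The second equation in (6) gives $X^\pm\le1/\delta$, so $0\le\xi_j\le\delta$ by Lemma 2(i).

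Set $\bar x_j=\xi_j$ on $S^+$, $\bar x_j=1-\xi_j$ on $S^-$, $\bar x_j=0$ on $P\setminus S$, and $\bar x_j=1/2$ on $M$.

Let $N'=N\setminus(P\cup R\cup M)$. On $R\cup N'$, let $\bar x$ be the incidence vector of a set of weight $b'=b-r-a(S^-)$. To see that such a set exists, let $s_0,\dots,s_0+A-1$ be subset sums of $R$. By (5), $0\le b'-s_0\le a(N')$. A maximal subset of $N'$ of weight at most $b'-s_0$ falls short of this value by less than $A$, so a subset of $R$ completes it to weight $b'$.

By (6), $a\bar x=b$. Let $I$ consist of $S^-$ and the items with $\bar x_j=1$. Then $b-a(I)=r$, and (3) gives

$$z_u(\bar x)\ge1-1/q-\kappa>t.$$

*Step 2: coarse location of $v$.* Let $\alpha x\le\alpha_0$ be a $v$-cut violated by $\bar x$. The affine function $\alpha x-\alpha_0+v(b-ax)$ is positive at $\bar x$ and is less than 1 on the cube.

For $j\in M$ put $w_j=d$, $f_j=0$ and $\xi_j=1/2$. Fix the variables outside $S\cup M$ at their values in $\bar x$, and complement those in $S^-$. In the new variables $x'$, the function has the form $y_0-\sum_{j\in S\cup M}y_jx'_j$, where $y_0\equiv vr$ and $y_j\equiv vw_j\pmod 1$. Hence

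$$\sum_{j\in S\cup M}y_j\xi_j<y_0<1-\sum_{j\in S\cup M}y_j^- . \tag{7}$$

It follows that

$$\sum_{j\in S\cup M}c_j<1,\qquad\text{where } c_j:=y_j^+\xi_j+y_j^-(1-\xi_j)\ge\xi_j|y_j|. \tag{8}$$

Keeping only the terms in $S^+$, we obtain

$$\sum_{j\in S^+}\lambda_j^+\|va_j\|<1/X^+\le\gamma. \tag{9}$$

By Lemma 2(iii), $v\equiv lu+\eta\pmod 1$ with $3|l|\delta+|\eta|A\le\varepsilon$. So there are integers $\nu_0$ and $\nu_j$ such that

$$y_0=1+\nu_0-l/q+\eta r,\qquad y_j=s_j+\nu_j,\qquad s_j:=lf_j+\eta w_j,\qquad|s_j|\le\varepsilon .$$

*Step 3: $1\le l\le k$.* Suppose that $l=0$. Then $v$ lies in $[0,1/A]$ or in $[1-1/A,1]$. The function $h$ is linear on these intervals, so our inequality is also a $v'$-cut for an endpoint $v'$. Since it is violated, $v'\notin\{0,1\}$. But then (9), applied to $v'\equiv\pm1/A$, contradicts Lemma 2(ii).

Suppose that $l<0$. On at least one of the sets $S^+,S^-$ we have $\eta w_j\le0$ throughout, and hence $-\varepsilon\le s_j\le-\delta$. Each of these items has $y_j\le-\delta$ or $y_j\ge1-\varepsilon$. In both cases $c_j\ge\xi_j/2$. Their total is at least $1/(2\gamma)>1$, contrary to (8).

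Thus $l\ge1$. Since $c_j\ge\xi_j|y_j|\ge\xi_js_j$, equation (6) gives

$$\sum_{j\in S}c_j\ge\sum_{j\in S}\xi_js_j=l\kappa+\eta(r-md/2)\ge l\kappa-\varepsilon. \tag{10}$$

Together with (8) and the choice of $\kappa$, this implies $l\le k$.

*Step 4: fine location of $v$.* Suppose that $\nu_j<0$ for some $j\in S$. Then $c_j\ge(1-\varepsilon)(1-\delta)\ge\xi_js_j+1-3\varepsilon$. This raises the bound (10) to at least $1+\kappa-4\varepsilon>1$, which is impossible. So $\nu_j\ge0$ on $S$.

For $j\in M$ we have $c_j=|y_j|/2\ge(1-\varepsilon)|\nu_j|/2$. By (8) and (10),

$$\kappa-\varepsilon+\frac{1-\varepsilon}2\sum_{j\in M}|\nu_j|<1 .$$

Hence $\sum_{j\in M}|\nu_j|\le1$, and this sum is zero if $k=1$. Put $\nu=\sum_{j\in M}\nu_j\in\{-1,0,1\}$.

By (6), the first inequality in (7) reads

$$l\kappa+\sum_{j\in S\cup M}\nu_j\xi_j<1+\nu_0-l/q.$$

It implies $1+\nu_0>\nu/2$, and so $\nu_0\ge\min(\nu,0)$.

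Let $T\subseteq M$ contain every $j\in M$ with $\nu_j<0$ and none with $\nu_j>0$. Then $\sum_{j\in T}\nu_j=\min(\nu,0)\le\nu_0$. The second inequality in (7) gives $y_0-\sum_{j\in T}y_j<1$, and therefore

$$\eta\,(r-|T|d)<l/q. \tag{11}$$

In case (a), we may take $T=\emptyset$ and $T=M$. Both $r$ and $d-r$ are at least $\rho(u)$, so $|\eta|<1/(q\rho(u))$.

In case (b), there are admissible sets with $|T|=1$ and with $|T|=m-1$. Both $r-d$ and $(m-1)d-r$ are at least $(m-3)d/2$, so (11) gives the stated bound. □

## 3 The Number of Multipliers

For $t<1/2$, Proposition 3 attaches to a candidate a short arc of $\mathbb R/\mathbb Z$ that every $t$-complete set must meet. A lower bound follows by counting disjoint arcs.

**Theorem 4.** *Fix $t\in[0,\frac12)$. There is $c=c(t)$ with the following property. Let $A\to\infty$ and $n/\log A\to\infty$, and let $a_1,\dots,a_n$ be independent and uniform in $\{1,\dots,A\}$. With probability tending to 1, simultaneously for all integers $b$ with $cA\log A\le b\le a(N)-cA\log A$:*

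*(i) if $n=o(A)$, then $\mu_t=(1-o(1))|C|=(\frac12+o(1))\,nA$;*

*(ii) if $n/A\to\infty$, then $\mu_t=(1-o(1))|C|=(\frac3{\pi^2}+o(1))\,A^2$;*

*(iii) if $n=\Theta(A)$, then $\mu_t=\Theta(|C|)=\Theta(A^2)$.*

*Proof.* Here $k=1$. Take $K$ from Proposition 3, and let $G$ be the first $\lceil c_K\log A\rceil$ items. By Lemma 1, with high probability $G$ contains suitable sets $P$ and $R$. With $c=c_K+1$ and $A$ large, condition (5) holds for every set $M\subseteq N\setminus G$ of bounded size.

(i) Put $\varepsilon=(n/A)^{1/5}$ and $\Delta=1/(\varepsilon^3A^2)$. Consider the pairs $(i,u)$ with $i\notin G$, $u\in[0,1)$ and $ua_i\in\mathbb Z$. With high probability there are $(\frac12+o(1))nA$ of them. Let $q$ denote the reduced denominator of $u$. Call the pair *good* if $u$ is generic and

$$q\ge\varepsilon A,\qquad\rho(u)\ge\varepsilon q,\qquad\|ua_j\|\ge2\Delta A\quad\text{for all }j\ne i .$$

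For a good pair, Proposition 3(a) with $M=\{i\}$ shows that every $t$-complete set meets the open arc of radius $\Delta$ around $u$.

These arcs are disjoint. Indeed, let $(i,u)$ and $(j,u')$ be distinct good pairs. If $j\ne i$, then $A\|u-u'\|\ge\|ua_j\|\ge2\Delta A$. If $j=i$, then $\|u-u'\|\ge1/A\ge2\Delta$ for large $A$. So $\mu_t$ is at least the number of good pairs.

Fix $i$. A given reduced fraction with denominator $q$ forms a pair with $i$ with probability at most $1/q$. The expected number of pairs $(i,u)$ that fail each condition is bounded as follows.

- Genericity fails for $O(1)$ pairs.
- The condition $q\ge\varepsilon A$ fails for at most $\varepsilon A$ pairs.
- The condition $\rho(u)\ge\varepsilon q$ fails for at most $2\varepsilon A$ pairs, since it fails for at most $2\varepsilon q$ fractions with denominator $q$.
- Among pairs with $q\ge\varepsilon A$, the last condition fails for at most $10n/\varepsilon^4=10\varepsilon A$. Indeed, $\|ua_j\|<2\Delta A$ confines $a_j$ to at most $5/\varepsilon^3$ classes modulo $q$. Each class has probability at most $2/q\le2/(\varepsilon A)$, and there are at most $An$ choices of $u$ and $j$.

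The expected number of bad pairs is thus $O(\varepsilon nA)=o(nA)$. By Markov's inequality, $\mu_t\ge(\frac12-o(1))nA$ with high probability. The bound $\mu_t\le|C|\le a(N)=(\frac12+o(1))nA$ completes (i).

(ii) Fix $\varepsilon\in(0,1)$ and put $m=3+\lceil4/\varepsilon\rceil$. Let $Q$ be the set of weights $q\ge\varepsilon A$ that occur at least $m$ times outside $G$. Apply Proposition 3(b) with $d=q\in Q$. Every $t$-complete set must meet the open arc of radius $1/(2qA)$ around each generic reduced fraction $p/q$.

These arcs are disjoint, because distinct fractions in $[0,1)$ with denominators $q,q'\le A$ satisfy

$$\Big\|\frac pq-\frac{p'}{q'}\Big\|\ge\frac1{qq'}\ge\frac1{2qA}+\frac1{2q'A}. \tag{12}$$

With $\varphi$ denoting Euler's function, we obtain

$$\sum_{q\in Q}\varphi(q)-O(A)\le\mu_t\le|C|\le\sum_{q\le A}\varphi(q)=\Big(\frac3{\pi^2}+o(1)\Big)A^2. \tag{13}$$

If $n/A\to\infty$, then with high probability $Q$ contains all but $o(A)$ of the integers in $[\varepsilon A,A]$. The two ends of (13) then differ by at most $(\varepsilon^2+o(1))A^2$. Since $\varepsilon$ is arbitrary, (ii) follows.

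(iii) Use (13) with $\varepsilon=1/2$. Each $q\in[A/2,A]$ lies in $Q$ with probability bounded away from zero, so $\sum_{q\in Q}\varphi(q)$ has expectation $\Omega(A^2)$. Changing one weight changes this sum by at most $A$. By the Efron-Stein inequality its variance is $O(A^3)$, and Chebyshev's inequality gives (iii). □

The hypothesis on $n$ cannot be dropped. The next proof uses the reflection argument of Hayes and Larman [9], after setting aside the few candidates for which the numbers $\|ua_j\|$ are unusually small. For fixed $n$, a better bound on $\mu_0$ follows from [3]. The purpose here is to reach every $n=o(\log A)$.

**Theorem 5.** *For every knapsack with $n$ items and largest weight $A$, there is $U\subseteq C$ such that $\max_{u\in U}z_u(x)=z^*(x)$ for all $x\in KP$, and*

$$|U|\le28A^{-1/(2n)}|C|+\sqrt A\,(2+\log_2A)^2 .$$

*In particular, $\mu_0=o(|C|)$ if $A\to\infty$ and $n=o(\log A)$.*

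*Proof.* Put $L=A^{1/(2n)}/28$. If $L\le1$, take $U=C$. Otherwise, define

$$E(u)=\sum_{j:\ ua_j\notin\mathbb Z}\log_2\frac1{\|ua_j\|}.$$

We claim that the mean of $E$ over $C$ is at most $3n$. The set $C$ is a disjoint union of sets $C_q$, where $C_q$ consists of all reduced fractions in $[0,1)$ with denominator $q$. Multiplication by $a_j$ modulo 1 maps $C_q$ onto some $C_{q'}$, with fibres of equal size.

For $q'>1$, the product $\prod_{y\in C_{q'}}|1-e(y)|$ is the value at 1 of a cyclotomic polynomial, and so it is a positive integer. Since $|1-e(y)|\le2\pi\|y\|$, the mean of $\log_2(1/\|y\|)$ over $C_{q'}$ is at most $\log_2(2\pi)<3$. This proves the claim.

Put into $U$ every $u\in C$ with $E(u)>3Ln$. There are at most $|C|/L$ of them.

For $I\subseteq N$ and $u\in[0,1)$, let $y^I(u)\in[0,1]^{n+2}$ have the entries

$$u,\qquad1-\{u(b-a(I))\},\qquad\{ua_j\}\ \ (j\notin I),\qquad\{-ua_j\}\ \ (j\in I).$$

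By (3), $z(u,I;x)=1-\omega\cdot y^I(u)$ for a vector $\omega\ge0$ that depends only on $I$ and $x$.

Give a number $y\in(0,1]$ the *level* $1+\lfloor\log_2(1/y)\rfloor$, and give 0 the level 0. Suppose that $u\in C$ and $E(u)\le3Ln$. The first two entries of $y^I(u)$ have levels at most $1+\log_2A$, and the other $n$ levels sum to at most $4Ln$. The number of possible pairs of a set $I$ and a level vector is therefore at most

$$2^n(2+\log_2A)^2\binom{\lfloor4Ln\rfloor+n}{n}\le(28L)^n(2+\log_2A)^2=\sqrt A\,(2+\log_2A)^2.$$

For each pair that occurs, put one corresponding candidate into $U$. This gives the stated size.

Now let $(u,I)$ with $u\in C$ attain $z^*(x)$, and suppose that $u\notin U$. Some $u'\in U$ has the same level vector for $I$. Put $u''=\{2u-u'\}$.

The vector $2y^I(u)-y^I(u')$ is nonnegative, has a positive second entry, and is congruent to $y^I(u'')$ modulo 1. Each entry of $y^I(u'')$ is the least nonnegative number in its class, except the second, which is the least positive one. Hence $y^I(u'')\le2y^I(u)-y^I(u')$, and so

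$$z(u',I;x)\ge2z(u,I;x)-z(u'',I;x)\ge z^*(x).$$

The last assertion follows from $|C|\ge A$. □

Once $t\ge1/2$, the small multiples of a candidate can stand in for it. To measure the saving, fix $k\ge1$. Let $B_s$ be the set of integers $\prod_{p\le k}p^{e_p}$, where $p$ runs over primes and $0\le e_p<s$. Let $\tau_s$ be the least value of $|H|/|B_s|$ over the sets $H\subseteq B_s$ that meet every progression $\{g,2g,\dots,kg\}$ contained in $B_s$. Define

$$\theta_k=\sup_{s\ge1}\tau_s .$$

The proof of part (i) below is a finite form of a Rokhlin tower argument (compare [2]). The residue colorings in part (iii) are well known; see [4].

**Theorem 6.** *Fix $t\in[0,1)$, put $k=\lfloor1/(1-t)\rfloor$, and let $A\to\infty$.*

*(i) Every knapsack with largest weight $A$ satisfies $\mu_t\le(\theta_k+o(1))|C|$.*

*(ii) For every $n=n(A)$ with $n/\log A\to\infty$, there are knapsacks with $n$ items and largest weight $A$ for which $\mu_t\ge(\theta_k-o(1))|C|$.*

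*(iii) We have $\theta_k\ge1/k$, with equality if $k+1$ or $2k+1$ is prime. Moreover, $k\theta_k\to1$ as $k\to\infty$.*

*Proof.* Multiples of candidates are taken modulo 1. They again belong to $C$.

(i) Let $\alpha x\le\alpha_0$ be a $u$-cut with violation $z>t$. By (2), the inequality $l\alpha x\le l\alpha_0+l-1$ is a cut with multiplier $lu$. Its violation $1-l(1-z)$ is positive for $1\le l\le k$. Hence any set that meets $\{u,2u,\dots,ku\}$ for all $u\in C$ is $t$-complete.

Fix $s$, write $B=B_s$, and let $H\subseteq B$ attain $\tau_s$. Let $g_0=\max B$, so that $g\mapsto g_0/g$ permutes $B$. Order $C$ uniformly at random. For $u\in C$, choose $\chi(u)\in B$ such that $\chi(u)u$ comes first among the points $gu$ with $g\in B$. Put

$$U_0=\{u\in C:\ g_0/\chi(u)\in H\}.$$

All but $O_{k,s}(1)$ candidates have reduced denominator greater than $kg_0$. For such a candidate $u$, the points $gu$ with $g\in B':=\bigcup_{l\le k}lB$ are distinct. Thus $\chi(u)$ is uniform on $B$, and $u\in U_0$ with probability $\tau_s$.

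Let $g^*\in B'$ give the first of these points. With probability $1-O_k(1/s)$, it lies in $\bigcap_{l\le k}lB$. In that case $\chi(lu)=g^*/l$ for all $l\le k$. The numbers $g_0/\chi(lu)=l\,(g_0/g^*)$ then form a progression contained in $B$. One of them lies in $H$, so $U_0$ meets $\{u,\dots,ku\}$.

Add to $U_0$ every $u$ for which $U_0$ misses $\{u,\dots,ku\}$. The resulting set is $t$-complete, and its expected size is at most

$$\big(\theta_k+O_k(1/s)\big)|C|+O_{k,s}(1).$$

Since $|C|\ge A$ and $s$ is arbitrary, (i) follows.

(ii) Take $K$ from Proposition 3. By Lemma 1, there is a set $G$ of $O(\log A)$ items containing suitable sets $P$ and $R$. Put $m=8k+3$. By the prime number theorem, for large $A$ we can choose a set $Q$ of primes in $(A/2,A]$ with

$$|Q|=\Big\lfloor\min\Big(\frac n{2m},\frac A{3\log A}\Big)\Big\rfloor .$$

Add $m$ items of weight $q$ for each $q\in Q$, and give all remaining items the weight $A$. With $b=\lfloor a(N)/2\rfloor$, condition (5) holds. Since $|Q|/\log A\to\infty$, we have $|C|=(1+o(1))\sum_{q\in Q}q$.

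Let $U$ be $t$-complete. For $q\in Q$, let $H_q$ be the set of nonzero residues $p$ modulo $q$ such that $U$ meets the open arc of radius $1/(2qA)$ around $p/q$. By (12), $|U|\ge\sum_{q\in Q}|H_q|$.

The radius in Proposition 3(b) is $1/(4q^2)<1/(2qA)$. Thus $H_q$ meets $\{p,2p,\dots,kp\}$ whenever $p/q$ is generic. Adding the $O(1)$ other nonzero residues gives a set $H_q'$ that meets this progression for every nonzero $p$.

Consequently, for every nonzero $p$, the set $\{g\in B_s:gp\in H'_q\}$ meets all progressions $\{g,\dots,kg\}\subseteq B_s$. It therefore has at least $\tau_s|B_s|$ elements. Sum over $p$. Since each $g\in B_s$ is invertible modulo $q$, we obtain $|H_q'|\ge\tau_s(q-1)$ for every $s$. Hence $|H_q|\ge\theta_kq-O(1)$, and summing over $q$ proves (ii).

(iii) The set $B_s$ contains $(1-O_k(1/s))|B_s|$ progressions $\{g,\dots,kg\}$, and each element lies in at most $k$ of them. So $\theta_k\ge1/k$.

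If $k+1$ is prime, partition $B_s$ by residues modulo $k+1$. If $2k+1$ is prime, partition it by residues modulo $2k+1$ up to sign. In both cases there are $k$ classes, and each meets every such progression. The smallest class gives $\tau_s\le1/k$.

Finally, $\mu_t$ is nonincreasing in $t$, so (i) and (ii) show that $\theta_k$ is nonincreasing in $k$. Thus $\theta_k\le1/(p-1)$ for the largest prime $p\le k+1$. The prime number theorem gives $k\theta_k\to1$. □

## 4 The Greedy Heuristics

The heuristics of [12] keep all candidates and economize on the choice of $I$. For each nonzero $u\in C$, H1 sorts the fractional variables by decreasing $\bar x_j/(1-\{ua_j\})$. H2 sorts them by decreasing $\bar x_j+\lambda\{ua_j\}$, where the experiments in [12] use $\lambda=1$. Both try every prefix $I$ of their order.

The resulting cut has violation at most $z(u,I;\bar x)$. It differs from the cut behind (3) only by adding $x_j\le1$ for those $j\in I$ with $ua_j\in\mathbb Z$.

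Every violation of a rank-1 cut on $KP$ is less than 1. The next example shows that no smaller threshold guarantees that these heuristics find a cut.

**Proposition 7.** *Let $0<\varepsilon\le\frac1{10}$ and let $q\ge4/\varepsilon^2$ be an integer. Consider the knapsack and the point*

$$q(x_1+\dots+x_6)+(q-1)x_7+x_8\le3q,$$

$$\bar x_1=\dots=\bar x_6=\tfrac12-\tfrac\varepsilon3,\qquad\bar x_7=\varepsilon,\qquad\bar x_8=1-\varepsilon .$$

*Then $\bar x\in KP$ and $z^*(\bar x)\ge1-3\varepsilon$, but neither H1 nor H2 with any $\lambda\ge1$ finds a violated cut.*

*Proof.* The slack of $\bar x$ is $s=\varepsilon q+2\varepsilon-1\ge3/\varepsilon$. The inequality $x_1+\dots+x_6+x_8\le3$ is a $(1/q)$-cut with violation $1-3\varepsilon$.

Suppose that $z(u,I;\bar x)>0$ for some nonzero $u\in C$, and put $r=b-a(I)$. By (3), $\{ur\}>us$. Hence $u<\varepsilon/3$ and $\{ur\}>3u$.

If $u=p/(q-1)$, then $ur\equiv u\,(3-|I\setminus\{7\}|)\pmod1$. So $|I\setminus\{7\}|\ge4$, and $I$ contains at least three of the first six items. These subtract at least $3(1-u)/2>1$ in (3), a contradiction.

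Therefore $u=p/q$. Now $ur\equiv u\,(\mathbf 1_{7\in I}-\mathbf 1_{8\in I})\pmod1$, which forces $8\in I$ and $7\notin I$. But both heuristics place item 7 before item 8, since

$$\frac\varepsilon u>1>\frac{1-\varepsilon}{1-u}\qquad\text{and}\qquad\varepsilon+\lambda(1-u)>1-\varepsilon+\lambda u\quad(\lambda\ge1).$$

Thus $I$ is not a prefix of either order. □

## 5 Concluding remarks

In the ranges of Theorem 4(i) and (ii), the enumeration step of [12] cannot be improved by a constant factor through any preprocessing of the multiplier list. This remains true with the tolerance $10^{-2}$ used in the experiments there, and with every fixed tolerance below $1/2$. Larger tolerances allow exactly the worst-case savings of Theorem 6.

The results are asymptotic, and the constant $K(t)$ in our proof is large. They do not exclude useful savings on instances of moderate size, or from rules that use the coordinates of the point. We have not determined the limit of $\mu_0/|C|$ for random knapsacks in the two transition ranges $n=\Theta(\log A)$ and $n=\Theta(A)$.
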